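# QUADRATIC GROWTH AND HORIZON- AND DOMAIN-INDEPENDENT LOCAL CONVERGENCE OF THE LAGRANGE-NEWTON-SQP METHOD FOR STABILIZABLE PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange-Newton-SQP method is studied for semilinear parabolic problems with box-constrained distributed and boundary controls, which may enter nonlinearly. The starting point is close to a reference solution in the maximum norm, and the subproblems are solved globally in a neighbourhood of the reference control. Under a weak second order condition and stabilizability of the linearized equation, the new error at a point is bounded by an exponentially weighted supremum of the squared old error. The convergence radius and constant depend only on the constants in these two hypotheses and on bounds for the data, the adjoint state, and the local geometry. They do not otherwise depend on the time horizon or the domain. If at each point the control bounds coincide or are uniformly separated, then, under stabilizability, quadratic growth of the objective is necessary and sufficient for this convergence to hold in the presence of small residuals.

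**Key words.** optimal control, semilinear parabolic equation, sequential quadratic programming, quadratic growth, long time horizon, exponential localization

**AMS subject classifications.** 49M15, 49K20, 49K40, 90C55

## 1. Introduction

We consider the local convergence of the SQP method for control-constrained semilinear parabolic problems on a cylinder $\Omega\times(0,T)$. Tröltzsch [19, Theorem 6.13] proved that the iterates $w_n=(y_n,p_n,u_n)$ converge quadratically to a reference solution $\bar w$ if the Hessian of the Lagrangian is coercive on the subspace of directions vanishing on a strongly active set. His radius and constant are built from parabolic estimates that depend on $T$ and $\Omega$. They give no information on how accurate a starting point must be when the horizon is long or the domain is large.

We improve this theorem in three respects. First, the norm estimate is replaced by the pointwise estimate

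$$|w_{n+1}-\bar w|(z)\le c\,\operatorname*{ess\,sup}_{z'}\,e^{-\mu|z-z'|}\,|w_n-\bar w|(z')^2,\qquad z=(x,t).\tag{1.1}$$

Second, $c$, $\mu$, and the radius of convergence in the maximum norm depend only on a second order constant, a threshold for strong activity, a stabilizability constant, and bounds for the data, the adjoint state, and the local geometry. The equation may be unstable. Stabilizability is automatic for a single problem, so the setting of [19] is included. For uniformity in $T$ it cannot be omitted.

Third, we identify the weakest second order hypothesis. Assume stabilizability and that the control bounds are uniformly separated wherever they differ. Then quadratic growth of the objective is equivalent to the version of (1.1) that admits small residuals in the subproblems. In both directions the constants are transferred without dependence on $T$ or on the size of $\Omega$.

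The classical analysis of SQP methods in function spaces, as in Alt [1] and in [19], rests on Lipschitz stability of the subproblems, or strong regularity in the sense of Robinson [17]. Hoppe and Neitzel [13] extended it to quasilinear equations. The closest recent results are due to Casas and Mateos [4], [5]. For problems with a quadratic control cost, they prove quadratic convergence under the no-gap second order condition and strict complementarity. All these theorems concern one fixed problem. In finite dimensions, Bonnans [3] showed that solvability of the subproblems and an error bound at the solution can replace strong regularity, and we follow this idea. For convex functions on a Hilbert space, the equivalence of such an error bound with quadratic growth is proved in [2].

Exponential decay of perturbations is known in other settings. Grüne, Schaller, and Schiela [11] prove decay in time, uniformly in $T$, for stabilizable semilinear parabolic problems without control constraints. Göttlich, Schaller, and Worthmann [10] prove decay in space for linear-quadratic problems. For finite-dimensional programs under uniform strong second order and regularity conditions we refer to Na and Anitescu [14] and Shin, Anitescu, and Zavala [18]. Na, Anitescu, and Kolar [15] deduce uniform stagewise linear convergence of a decomposed SQP method. Grüne and Sperl [12] obtain decay near the zero solution of a nonlinear network by an induction over shells.

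Under our hypotheses the optimality system need not be strongly regular, so there is no inverse operator whose decay could be studied. We compare a solution of the subproblem with a cut-off copy of itself and apply the hole-filling device of Widman [20]. Gaussian bounds turn the resulting local energy estimate into a pointwise one.

Our results have the following limits. The subproblems are localized, as in [19]. The starting control must be close in $L^\infty$, whereas [4], [5] admit $L^2$-neighbourhoods for their more special dependence on the control. Under quadratic growth we treat global solutions of the localized subproblems, and we do not claim that they are unique. Stationary points are covered under the additional conditions of Theorem 5.2(iii). Discretization is not considered.

Section 2 contains the parabolic estimates, and section 3 states the problem, the hypotheses, and the method. Section 4 proves pointwise stability for nonconvex linear-quadratic problems. It is applied to the SQP subproblems in section 5. The equivalence with quadratic growth is shown in section 6.

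## 2. The equation of state

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, and $\Omega_T=\Omega\times\{T\}$. To treat distributed and boundary terms together, we set

$$X=Q\cup\Sigma,\qquad \hat X=X\cup\Omega_T,$$

and use the measure $m$ given by $dx\,dt$ on $Q$, $dS\,dt$ on $\Sigma$, and $dx$ on $\Omega_T$. Functions given only on $X$ are extended by zero to $\Omega_T$. A control is a function $u$ on $X$, whose restrictions to $Q$ and $\Sigma$ are the distributed and the boundary control. The state equation is

$$
\begin{aligned}
y_t-\operatorname{div}(\mathcal A(x)\nabla y)+d(z,y,u)&=0&&\text{in }Q,\\
\nu\cdot\mathcal A\nabla y+d(z,y,u)&=0&&\text{on }\Sigma,\\
y(0)&=y_0&&\text{in }\Omega .
\end{aligned}\tag{2.1}
$$

The restrictions of $d$ to $Q$ and $\Sigma$ are unrelated functions.

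**(A1)** The matrix $\mathcal A$ is measurable and symmetric, with eigenvalues in $[1/K,K]$. The constant $K\ge1$ is so large that, for all $v\in H^1(\Omega)$, $x\in\mathbb R^N$, and $r>0$,

$$\|v\|_{L^2(\Gamma)}^2\le K\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)},\qquad \int_{\Gamma\cap\{|x'-x|<r\}}dS(x')\le K(r^{N-1}+r^N),\tag{2.2}$$

and that the Neumann heat kernel of $-\operatorname{div}\mathcal A\nabla$ satisfies

$$0\le G(t,x,x')\le Ke^{Kt}\,t^{-N/2}e^{-|x-x'|^2/(Kt)},\qquad t>0.\tag{2.3}$$

Such a $K$ exists for every bounded Lipschitz domain and every bounded, uniformly elliptic $\mathcal A$. For (2.3), this follows from the bound $G\le c_1\max\{t^{-N/2},1\}e^{-|x-x'|^2/(c_2t)}$ of [7, Theorem 3.2.9], whose constants depend only on the domain and the ellipticity bounds. By scaling, one $K$ serves for all dilates $R\Omega_0$, $R\ge1$, of a given domain. Thus (A1) does not restrict the size of $\Omega$.

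*Throughout, $C$ denotes positive constants depending only on $N$, $K$, and the constants in the hypotheses of the statement under discussion. They have no other dependence on $T$ or $\Omega$.*

Let $\mathcal V=L^2(0,T;H^1(\Omega))$, let $\|\cdot\|_*$ be the norm of $\mathcal V^*$, and put $W(0,T)=\{y\in\mathcal V: y_t\in\mathcal V^*\}$. Through their traces, elements of $W(0,T)$ are functions on $\hat X$. We define $\langle Ay,q\rangle=\int_Q\mathcal A\nabla y\cdot\nabla q$ and identify $F\in L^2(X)$ with the functional $q\mapsto\int_XFq\,dm$. By (2.2), $\|F\|_*\le C\|F\|_{L^2(X)}$. The weak form of (2.1) is $y_t+Ay+d(y,u)=0$ in $\mathcal V^*$, with $y(0)=y_0$.

On the space $\mathcal H=\{h=(y,u)\in W(0,T)\times L^2(X):y(0)=0\}$ we use the norms

$$\|h\|_0^2=\|y\|_{L^2(Q)}^2+\|u\|_{L^2(X)}^2,\qquad \|h\|^2=\|y\|_{\mathcal V}^2+\|y(T)\|_{L^2(\Omega)}^2+\|u\|_{L^2(X)}^2 .$$

For a tuple of functions, $|\cdot|$ is the pointwise sum of absolute values and $\|\cdot\|_\infty$ is its essential supremum on $\hat X$.

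Given $a,b\in L^\infty(X)$, put $Lh=y_t+Ay+ay+bu$ and $L^*p=-p_t+Ap+ap$. For $h\in\mathcal H$ and $p\in W(0,T)$, integration by parts gives

$$\langle Lh,p\rangle=\langle L^*p,y\rangle+\int_Xb\,u\,p\,dm+\int_\Omega y(T)p(T)\,dx.\tag{2.4}$$

Testing $Lh$ with $y$ and using (2.2), we find

$$\|h\|\le C(\|h\|_0+\|Lh\|_*),\tag{2.5}$$

where $C$ also depends on bounds for $a$ and $b$.

For fixed $T$, the equation $Lh=F$ determines $y$ continuously from $u$ and $F$. Moreover, for $h_i,h\in\mathcal H$,

$$Lh_i=Lh,\quad u_i\rightharpoonup u\text{ in }L^2(X)\quad\Longrightarrow\quad y_i\to y\text{ in }L^2(\hat X).\tag{2.6}$$

Indeed, convergence on $Q$ follows from the Aubin-Lions lemma, on $\Sigma$ from (2.2), and then on $\Omega_T$ from the energy identity for $y_i-y$.

**Lemma 2.1.** *Let $y,p\in W(0,T)$ with $y(0)=0$, put $\Phi=|y|+|p|$, and let $0\le\zeta\in L^\infty(\hat X)$. Suppose that $y_t+Ay$ and $-p_t+Ap$ are given by functions $F,F'\in L^2(X)$ and that*

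$$|F|+|F'|\le\Lambda(\Phi+\zeta)\ \text{ on }X,\qquad |p|\le\Lambda(|y|+\zeta)\ \text{ on }\Omega_T.$$

*Let $s=2N+2$ and $\omega(z)=e^{-|z-z_0|}$, where $z_0\in\mathbb R^{N+1}$ is arbitrary. Then*

$$\|\omega\Phi\|_\infty\le C\big(\|\omega\Phi\|_{L^2(X)}+\|\omega\zeta\|_{L^s(X)}+\|\omega\zeta\|_{L^\infty(\Omega_T)}\big).$$

*Proof.* Put $G_0(\tau,\xi)=\tau^{-N/2}\exp(-|\xi|^2/(K\tau)-(K+2)\tau)$. Add $(2K+2)y$ to both sides of the equation in $Q$. Duhamel's formula and (2.3) yield

$$|y(z)|\le C\int_{X\cap\{t'<t\}}G_0(t-t',x-x')\,(\Phi+\zeta)(z')\,dm(z')\quad\text{a.e. on }\hat X.\tag{2.7}$$

On $Q$ and $\Omega_T$, this is obtained by testing with the Neumann semigroup. For a bounded right-hand side the corresponding majorant is continuous, so the bound passes to the trace on $\Sigma$. The general case follows by truncating the right-hand side.

The same argument backward in time bounds $|p(z)|$, with the additional term $C\int_\Omega G_0(T-t,x-x')|p(x',T)|\,dx'$. In this term we insert the hypothesis on $\Omega_T$ and (2.7) at time $T$. Since $G_0(\tau,\cdot)*G_0(\tau',\cdot)=(\pi K)^{N/2}G_0(\tau+\tau',\cdot)$, we obtain on $X$

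$$\Phi(z)\le C\int_XG_1(z,z')(\Phi+\zeta)(z')\,dm(z')+C\int_\Omega G_0(T-t,x-x')\zeta(x',T)\,dx',\tag{2.8}$$

with the symmetric kernel $G_1(z,z')=G_0(|t-t'|,x-x')+G_0(2T-t-t',x-x')$.

We have $|t-t'|\le 2T-t-t'$ and

$$e^{\tau+|\xi|}G_0(\tau,\xi)\le\tau^{-N/2}e^{-|\xi|^2/(2K\tau)-\tau}.$$

Hence (2.2) gives, for $1\le r<(N+1)/N$,

$$\sup_{z\in\hat X}\int_X\big(e^{|z-z'|}G_1(z,z')\big)^r dm(z')\le C\int_0^\infty\tau^{-rN/2}\big(\tau^{(N-1)/2}+\tau^{N/2}\big)e^{-\tau}d\tau<\infty .$$

Let $\mathcal K$ be the integral operator on $X$ with kernel $e^{|z-z'|}G_1(z,z')$. The choice $r=1$ shows that $\mathcal K$ is bounded on $L^\infty$. The choice $r=s/(s-1)$ and Young's inequality for kernels show that it maps $L^{s_1}$ to $L^{s_2}$ whenever $1\le s_1\le s$ and $1/s_2=1/s_1-1/s$. All these norms are at most $C$. In particular, $\mathcal K^{N+1}$ maps $L^2$ to $L^\infty$.

As $\omega(z)\le e^{|z-z'|}\omega(z')$, inequality (2.8) implies

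$$\omega\Phi\le C\mathcal K(\omega\Phi)+C\big(\|\omega\zeta\|_{L^s(X)}+\|\omega\zeta\|_{L^\infty(\Omega_T)}\big).$$

Applying this inequality $N+1$ times proves the bound on $X$. The bound on $\Omega_T$ then follows from (2.7) and the hypothesis on $p(T)$. $\square$

## 3. Optimal control problem and SQP method

The problem **(P)** is to minimize

$$J(y,u)=\int_\Omega\varphi(x,y(x,T))\,dx+\int_Xf(z,y,u)\,dm$$

subject to (2.1) and $u\in U_{ad}=\{u: u_a\le u\le u_b\text{ a.e. on }X\}$, where $u_a\le u_b$ belong to $L^\infty(X)$. Uncontrolled parts of $X$ are modelled by $u_a=u_b$.

Let $H(z,y,p,u)=f(z,y,u)-p\,d(z,y,u)$. The symbols $D$ and $D^2$ denote derivatives with respect to $(y,u)$. A bar denotes evaluation at the reference solution, and a superscript $n$ evaluation at the $n$-th iterate.

**(A2)** The reference triplet $\bar w=(\bar y,\bar p,\bar u)\in W(0,T)^2\times U_{ad}$ is bounded, with $\|\bar p\|_\infty\le K$. It satisfies (2.1) and

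$$-\bar p_t+A\bar p=\bar H_y,\qquad \bar p(T)=\bar\varphi_y,\qquad \bar H_u\,(v-\bar u)\ge0\quad\forall v\in[u_a,u_b],\ \text{a.e. on }X.\tag{3.1}$$

**(A3)** The functions $d,f,\varphi$ are Carathéodory functions, $\bar d\in L^2(X)$, and $\bar f,\bar\varphi$ are integrable. For almost every $z$, they are of class $C^2$ on $\{|y-\bar y(z)|\le1,\ |u-\bar u(z)|\le1\}$. There, their first and second derivatives are bounded by $K$, and the second derivatives have Lipschitz constant $K$.

From now on (A1)–(A3) are assumed. We write $\bar Lh=y_t+Ay+\bar d_yy+\bar d_uu$ and

$$\bar\ell(h)=\int_X\bar H_u\,u\,dm,\qquad \bar B[h_1,h_2]=\int_Xh_1^\top D^2\bar H\,h_2\,dm+\int_\Omega\bar\varphi_{yy}\,y_1(T)y_2(T)\,dx .$$

The objects $L_n$ and $B_n$ are defined in the same way at $w_n$. For measurable $I\subset X$, let $\mathcal H_I=\{h\in\mathcal H:u=0\text{ outside }I\}$. Our *stabilizability condition* is the following.

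**(ST)** There are $M\ge1$ and a possibly empty measurable set $I\subset X$, on which $u_a+1/M\le\bar u\le u_b-1/M$, such that every $F\in L^2(Q)$ has the form $F=\bar Lh$ with $h\in\mathcal H_I$ and $\|h\|_0\le M\|F\|_{L^2(Q)}$.

Note that $\bar H_u=0$ on $I$. The condition extends to all functionals:

$$\forall F\in\mathcal V^*\ \ \exists h\in\mathcal H_I:\qquad \bar Lh=F,\quad\|h\|\le C\|F\|_*.\tag{3.2}$$

To see this, choose $\kappa=\kappa(K)$ so large that the solution of $\bar L(y,0)+\kappa\mathbf 1_Qy=F$ satisfies $\|(y,0)\|\le C\|F\|_*$. Add the element provided by (ST) for $\kappa\mathbf 1_Qy$ and use (2.5).

*Remark 3.1.* Suppose that $\bar u$ keeps a fixed distance from the bounds on $I$. Then (ST) holds in each of the following cases.

(a) For a single problem, take $I=\emptyset$ and $M=M(K,T)$.

(b) Let $c_0>0$ and $\bar d_y\ge0$ on $\Sigma$. Suppose that almost every point of $Q$ with $\bar d_y<c_0$ lies in $I$ and has $|\bar d_u|\ge c_0$. The feedback $u=(c_0-\bar d_y)y/\bar d_u$ at those points gives a constant $M$ independent of $T$ and $\Omega$. If $\bar d_y\ge c_0$ on $Q$, one can take $I=\emptyset$.

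(c) Suppose that the linearized equation is null controllable on every interval $(j,j+1)\subset(0,T)$, by controls supported in $I$ and with uniformly bounded cost. Split $F$ into pieces supported in unit intervals. Steer the response to each piece to zero during the next unit interval, if that interval lies in $(0,T)$. At most two responses overlap at any time, so $M$ is independent of $T$. By [9], the heat equation on a fixed smooth domain, with bounded potential and Robin coefficient, is null controllable from every nonempty open subset $\Omega'$, with cost bounded in terms of the coefficient bounds. In that setting it therefore suffices that $\Omega'\times(0,T)\subset I$ and that $|\bar d_u|\ge c_0$ there.

We use the strongly active set $X(\sigma)=\{z\in X:|\bar H_u(z)|\ge\sigma\}$ of [8], [19]. For $\theta\in\{\frac12,1\}$, consider the following second order condition.

**(SSC$_\theta$)** There are $\delta,\sigma\in(0,1]$ such that

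$$\bar H_{uu}\ge\delta\quad\text{a.e. on }\{u_a<u_b\}\setminus X(\sigma),\tag{3.3}$$

and

$$\bar\ell(h)+\theta\bar B[h,h]\ge\delta\|h\|_0^2\tag{3.4}$$

for all $h\in\mathcal H$ with $\bar Lh=0$ whose control satisfies

$$u=0\ \text{ on }X(\sigma),\qquad |u|\le\sigma\ \text{ and }\ u_a\le\bar u+u\le u_b\ \text{ on }X\setminus I.\tag{3.5}$$

Since $\bar\ell(h)\ge0$ under (3.5), (SSC$_1$) implies (SSC$_{1/2}$) with $\delta/2$ in place of $\delta$.

*Remark 3.2.* The hypothesis of [19], in the form used in Lemma 6.2 there, gives $\bar B[h,h]\ge\delta\|h\|_0^2$ for all $h\in\ker\bar L$ with $u=0$ on $X(\sigma)$. This implies (SSC$_1$). Inequality (3.4) is immediate. For (3.3), test with $u=m(E)^{-1/2}\mathbf 1_E$, let $m(E)\to0$, and use (2.6).

For a single problem, (SSC$_1$) also follows from (3.3) and the no-gap condition. The latter requires $\bar B[h,h]>0$ for all nonzero $h\in\ker\bar L$ with $u\ge0$ where $\bar u=u_a$, $u\le0$ where $\bar u=u_b$, and $u=0$ where $\bar H_u\ne0$. The argument is standard, cf. [6]. If (3.4) failed for $\delta=\sigma=1/i$ and all $i$, normalization would give $h_i$ with $\|u_i\|_{L^2(X)}=1$ and $\limsup\bar B[h_i,h_i]\le0$. Every weak limit point lies in the cone just described, and it vanishes by (2.6) and lower semicontinuity. Then (2.6) and (3.3) give $\liminf\bar B[h_i,h_i]>0$, a contradiction. This argument gives no control of the constants.

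We now state the method. Let $w_n=(y_n,p_n,u_n)$ be a bounded measurable triplet with $\|w_n-\bar w\|_\infty\le1$. We admit a bounded *residual* $\eta_n=(\eta_d,\eta_y,\eta_u)$, with $\eta_y$ given on $\hat X$ and the other components on $X$. The exact method has $\eta_n=0$.

**(QP$_n$)** *Minimize*

$$\int_\Omega\varphi_y^n\,y(T)\,dx+\int_X(f_y^ny+f_u^nu+\eta_uu)\,dm+\int_{\hat X}\eta_yy\,dm+\tfrac12B_n[(y-y_n,u-u_n),(y-y_n,u-u_n)]$$

*subject to*

$$y_t+Ay+d^n+d_y^n(y-y_n)+d_u^n(u-u_n)=\eta_d,\qquad y(0)=y_0,\qquad u\in U_n .$$

The next iterate $w_{n+1}$ consists of a solution and its adjoint state. The set $U_n$ is a *box*, that is, a set defined by measurable pointwise lower and upper bounds. With $U^\varrho=\{u\in U_{ad}:\|u-\bar u\|_\infty\le\varrho\}$, we shall require

$$U^\varrho\subset U_n\subset U^{\varrho_0}.\tag{3.6}$$

The choice $U_n=U^\varrho$, $\eta_n=0$ gives the method of [19, Theorem 6.13]. As in [19], the box need not be centred at $\bar u$. If $\|u_n-\bar u\|_\infty\le\varrho\le\varrho_0/3$, then $U_n=\{u\in U_{ad}:\|u-u_n\|_\infty\le2\varrho\}$ satisfies (3.6).

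## 4. Pointwise stability of linear-quadratic problems

In this section $L$ is an operator as in section 2, $I\subset X$ is measurable, and

$$\ell(h)=\int_Xg\,u\,dm,\qquad B[h_1,h_2]=\int_Xh_1^\top Sh_2\,dm+\int_\Omega S_T\,y_1(T)y_2(T)\,dx .$$

Here $g\in L^\infty(X)$, the matrix $S$ is symmetric, and $a,b,S,S_T$ are bounded by $\Lambda\ge1$.

Let $\alpha\le0\le\beta$ be measurable, possibly infinite, and suppose that $gv\ge0$ for all real $v\in[\alpha,\beta]$. On $I$ we require $\alpha=-\infty$ and $\beta=\infty$, so that $g=0$ there. Put $\mathcal C=\{h\in\mathcal H:\alpha\le u\le\beta\}$.

Given bounded functions $e,\gamma_u$ on $X$ and $\gamma_y$ on $\hat X$, let $\gamma(h)=\int_{\hat X}\gamma_yy\,dm+\int_X\gamma_uu\,dm$ and consider

**(LQ)** *Minimize $\mathcal J(h)=\ell(h)+\frac12B[h,h]+\gamma(h)$ subject to $h\in\mathcal C$ and $Lh=e$.*

A feasible $h$, together with its adjoint state $p$, is called *stationary* if

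$$L^*p=S_{yy}y+S_{yu}u+\gamma_y,\qquad p(T)=S_Ty(T)+\gamma_y|_{\Omega_T},\tag{4.1}$$

$$\lambda\,(v-u)\ge0\quad\forall v\in[\alpha,\beta],\qquad\text{where }\lambda=g+S_{yu}y+S_{uu}u+\gamma_u-bp.\tag{4.2}$$

Every solution of (LQ) is stationary. At a stationary point, $\lambda u\le0$ on $X$ and $\lambda=0$ on $I$. By (2.4),

$$\int_X\lambda\,j_u\,dm=\ell(j)+B[h,j]+\gamma(j)-\langle Lj,p\rangle\qquad\forall j=(j_y,j_u)\in\mathcal H.\tag{4.3}$$

We shall use three hypotheses.

**(H1)** Every $F\in\mathcal V^*$ has the form $F=Lk$ with $k\in\mathcal H_I$ and $\|k\|\le\Lambda\|F\|_*$.

**(H2$_\theta$)** $\ell(h)+\theta B[h,h]\ge\Lambda^{-1}\|h\|^2-\Lambda\|Lh\|_*^2$ for all $h\in\mathcal C$.

**(H3)** $gv+S_{uu}v^2\ge\Lambda^{-1}v^2$ for all real $v\in[\alpha,\beta]$, a.e. on $X$.

**Lemma 4.1.** *Let (H1) hold, and suppose that $\ell(h)+\theta B[h,h]\ge\delta\|h\|_0^2$ on $\mathcal C\cap\ker L$ for some $\delta>0$. Then (H2$_\theta$) holds with a constant depending only on $K,\Lambda,\delta$.*

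*Proof.* For $h\in\mathcal C$, choose $k$ by (H1) with $Lk=Lh$. Then $h-k\in\mathcal C\cap\ker L$ and $\ell(k)=0$. By (2.5),

$$\ell(h)+\theta B[h,h]\ge C^{-1}\|h-k\|^2-C\|k\|\,(\|h-k\|+\|k\|).$$

Young's inequality and $\|k\|\le\Lambda\|Lh\|_*$ finish the proof. $\square$

**Lemma 4.2.** *If (H2$_{1/2}$) holds and $S_{uu}\ge0$ a.e. on $\{\alpha<\beta\}$, then (LQ) has a global solution.*

*Proof.* The control $u=0$ is feasible. By (H2$_{1/2}$), $\mathcal J$ is bounded below on the feasible set, and minimizing sequences have bounded controls in $L^2(X)$. Along a weakly convergent subsequence, $\int_XS_{uu}u^2\,dm$ is lower semicontinuous. All other terms converge by (2.6). $\square$

Call $\psi:\mathbb R^{N+1}\to[0,\infty)$ *$\mu$-moderate* if $\psi(z)\le e^{\mu|z-z'|}\psi(z')$ for all $z,z'$. Constants are $\mu$-moderate.

**Theorem 4.3.** *Let (H1), (H2$_\theta$), and (H3) hold. Let $w=(y,p,u)$ be a global solution of (LQ) with its adjoint state if $\theta=\frac12$, and any stationary point if $\theta=1$. There are $\mu\in(0,\frac12]$ and $C$, depending only on $N,K,\Lambda$, such that for every $\mu$-moderate $\psi$*

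$$|e|+|\gamma_y|+|\gamma_u|\le\psi\ \text{ a.e. on }\hat X\quad\Longrightarrow\quad|w|\le C\psi\ \text{ a.e. on }\hat X.$$

*Proof.* Put $h=(y,u)$ and $\zeta=|e|+|\gamma_y|+|\gamma_u|$. Fix $z_0$, and let $\mathcal B_R$ be the open ball of radius $R\ge1$ around $z_0$ in $\mathbb R^{N+1}$. Define

$$E_R=\int_{Q\cap\mathcal B_R}(|\nabla y|^2+|\nabla p|^2)\,dm+\int_{X\cap\mathcal B_R}(y^2+p^2+u^2)\,dm+\int_{\Omega_T\cap\mathcal B_R}y^2\,dm,$$

$$Z_R=\int_{\hat X\cap\mathcal B_{R+1}}\zeta^2\,dm,\qquad \Delta=(E_{R+1}-E_R+Z_R)^{1/2}.$$

*Step 1: Cutting off.* Let $\chi(z)=\min\{1,(R+1-|z-z_0|)_+\}$. For $v\in W(0,T)$ we have $\chi v\in W(0,T)$. The commutator $(\pm\partial_t+A)(\chi v)-\chi(\pm\partial_t+A)v$ is the functional

$$q\mapsto\int_Q\big(\pm\chi_t\,v\,q+v\,\mathcal A\nabla\chi\cdot\nabla q-q\,\mathcal A\nabla v\cdot\nabla\chi\big)\,dm.$$

Its integrand vanishes a.e. outside $\mathcal B_{R+1}\setminus\mathcal B_R$. Since $Lh=e$, it follows that

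$$\|\chi h\|\le CE_{R+1}^{1/2},\qquad\|L(\chi h)\|_*\le C\Delta,\qquad|\langle L(\chi h),p\rangle|\le C\Delta E_{R+1}^{1/2}.\tag{4.4}$$

By duality, (H1) and (2.4) imply

$$\|q\|_{\mathcal V}\le\Lambda\big(\|L^*q\|_*+\|q(T)\|_{L^2(\Omega)}+\|bq\|_{L^2(I)}\big)\qquad\forall q\in W(0,T).$$

Take $q=\chi p$. The first two terms are estimated by (4.1) and the commutator formula. On $I$ we have $bp=S_{yu}y+S_{uu}u+\gamma_u$. Hence

$$\|\chi p\|_{\mathcal V}\le C(\|\chi h\|+\Delta).\tag{4.5}$$

*Step 2: Use of optimality.* The integrands of $B[h,\chi h]-B[\chi h,\chi h]$ contain the factor $\chi(1-\chi)$. This difference is therefore bounded in modulus by $C(E_{R+1}-E_R)$. From (4.3) with $j=\chi h$ and (4.4), we obtain

$$\ell(\chi h)+B[\chi h,\chi h]\le\int_X\chi\lambda u\,dm+C\Delta E_{R+1}^{1/2}.\tag{4.6}$$

If $\theta=1$, we use only that the integral is nonpositive.

If $\theta=\frac12$, choose $k\in\mathcal H_I$ with $Lk=L(\chi h)$ and $\|k\|\le C\Delta$, and put $j=k-\chi h$. Then $Lj=0$, and the control of $h+j$ equals $(1-\chi)u$ outside $I$. Thus $h+j$ is feasible. Global optimality, (4.3), and $\lambda=0$ on $I$ give

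$$0\le\mathcal J(h+j)-\mathcal J(h)=-\int_X\chi\lambda u\,dm+\tfrac12B[j,j].$$

Consequently,

$$\int_X\chi\lambda u\,dm\le\tfrac12B[\chi h,\chi h]+C\big(\Delta E_{R+1}^{1/2}+\Delta^2\big).$$

In both cases, (4.6) now yields

$$\ell(\chi h)+\theta B[\chi h,\chi h]\le C\big(\Delta E_{R+1}^{1/2}+\Delta^2\big).\tag{4.7}$$

*Step 3: Filling the hole.* Since $\chi h\in\mathcal C$, we can combine (H2$_\theta$) with (4.4), (4.5), and (4.7). By the trace inequality,

$$E_R\le C\big(\|\chi h\|^2+\|\chi p\|_{\mathcal V}^2\big)\le C\big(\Delta E_{R+1}^{1/2}+\Delta^2\big).$$

As $E_{R+1}\le E_R+\Delta^2$, Young's inequality gives $E_R\le C_0\Delta^2$ with $C_0=C_0(N,K,\Lambda)$. Adding $C_0E_R$ to both sides, we arrive at

$$E_R\le\vartheta E_{R+1}+Z_R,\qquad\vartheta=\frac{C_0}{1+C_0}<1.$$

The total energy is finite, so iteration gives $E_R\le\sum_{i\ge0}\vartheta^iZ_{R+i}$.

Fix $\mu\in(0,\frac12]$ with $\vartheta e^{2\mu}<1$. By (2.2), $m(\hat X\cap\mathcal B_R)\le CR^{N+1}$. If $\zeta\le\psi$, then $Z_R\le CR^{N+1}e^{2\mu R}\psi(z_0)^2$, and therefore

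$$E_R\le CR^{N+1}e^{2\mu R}\psi(z_0)^2\qquad\forall R\ge1.\tag{4.8}$$

*Step 4: The pointwise bound.* Put $\Phi=|y|+|p|$. From $\lambda u\le0$ and (H3),

$$\Lambda^{-1}u^2\le gu+S_{uu}u^2\le|S_{yu}y+\gamma_u-bp|\,|u|.$$

Thus $|u|\le C(\Phi+\zeta)$. In view of $Lh=e$ and (4.1), Lemma 2.1 applies.

Summing (4.8) over integer radii and using $\mu\le\frac12$, we get $\|\omega\Phi\|_{L^2(X)}\le C\psi(z_0)$. The two norms of $\omega\zeta$ in Lemma 2.1 satisfy the same bound, because $\omega\zeta\le\psi(z_0)e^{-|z-z_0|/2}$. Hence $\Phi\le C\psi(z_0)$ a.e. in $\mathcal B_1$, and so $|w|\le C\psi$ there. Covering $\hat X$ by finitely many unit balls completes the proof. $\square$

## 5. The linear-quadratic subproblems (QP$_n$)

We first bring (QP$_n$) into the form (LQ). Let $h$ be the deviation of the unknown pair from $(\bar y,\bar u)$, and put $h_n=(y_n-\bar y,u_n-\bar u)$. The state equation becomes $L_nh=e$, where

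$$e=\bar d-d^n+Dd^n\cdot h_n+\eta_d .$$

The expression $\langle L_nh,\bar p\rangle$ is constant on the feasible set. Subtract it from the objective, and use (2.4) and (3.1). Up to a constant, the objective becomes $\bar\ell(h)+\frac12B_n[h,h]+\gamma(h)$, with

$$
\begin{aligned}
(\gamma_y,\gamma_u)&=DH(y_n,\bar p,u_n)-D\bar H-D^2H^nh_n+(\eta_y,\eta_u)&&\text{on }X,\\
\gamma_y&=\varphi_y^n-\bar\varphi_y-\varphi_{yy}^n\,(y_n-\bar y)+\eta_y&&\text{on }\Omega_T .
\end{aligned}
$$

The adjoint state of the transformed problem is that of (QP$_n$) minus $\bar p$. We have $D^2H^n=D^2H(y_n,\bar p,u_n)-(p_n-\bar p)D^2d^n$. Taylor's formula therefore gives the pointwise bound

$$|e|+|\gamma_y|+|\gamma_u|\le C|w_n-\bar w|^2+|\eta_n|.\tag{5.1}$$

Two auxiliary problems of type (LQ) will be used.

* **(R$_n$)** is the transformed problem with the control bounds removed on $I$. Outside $I$, the functions $\alpha,\beta$ are the bounds of $U_n$ minus $\bar u$.
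* **(R$_n^\flat$)** is obtained from (R$_n$) by replacing, on $X(\sigma)$ only, $g=\bar H_u$ by $\bar H_u/2$ and $S_{uu}=H^n_{uu}$ by $0$.

The second problem is needed for existence, since $H_{uu}^n$ may be negative on $X(\sigma)$.

**Lemma 5.1.** *Let (ST) and (SSC$_\theta$) hold. There are $\Lambda$ and $\varrho_1>0$, depending only on $N,K,M,\delta,\sigma$, with the following property. If $\|w_n-\bar w\|_\infty\le\varrho_1$ and $\bar u\in U_n\subset U^{\varrho_1}$, then (R$_n$) and (R$_n^\flat$) satisfy (H1), (H2$_\theta$), and (H3). In (R$_n^\flat$), moreover, $S_{uu}\ge0$ on $\{\alpha<\beta\}$.*

*Proof.* Take $\varrho_1\le\sigma$. The coefficients of $L_n,B_n$ differ from those of $\bar L,\bar B$ by at most $C\varrho_1$.

Given $F\in\mathcal V^*$, choose $k$ by (3.2). Then $\|F-L_nk\|_*\le C\varrho_1\|F\|_*\le\frac12\|F\|_*$ for small $\varrho_1$. Repeating this with the defect and summing the geometric series proves (H1).

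For $v\in[\alpha,\beta]$, both problems satisfy

$$gv\ge\frac\sigma2|v|\ge\frac{\sigma}{2\varrho_1}v^2\quad\text{on }X(\sigma).\tag{5.2}$$

On $\{\alpha<\beta\}\setminus X(\sigma)$, condition (3.3) gives $S_{uu}\ge\delta-C\varrho_1$. For small $\varrho_1$, these facts prove (H3) and the last assertion.

To prove (H2$_\theta$), split $h\in\mathcal C$ as $h=h'+(0,u'')$ with $u''=\mathbf 1_{X(\sigma)}u$, and put $\tau=\|u''\|_{L^2(X)}$. The control of $h'$ satisfies (3.5). Lemma 4.1, applied to $\bar L,\bar\ell,\bar B$ and the bounds (3.5), gives

$$\bar\ell(h')+\theta\bar B[h',h']\ge C^{-1}\|h'\|^2-C\|\bar Lh'\|_*^2.$$

Let $\ell$ and $B$ belong to either of the two problems. Then

$$
\begin{aligned}
\ell(h)&\ge\bar\ell(h')+\frac{\sigma}{2\varrho_1}\tau^2,\\
B[h,h]&\ge\bar B[h',h']-C\varrho_1\|h'\|^2-C\tau(\|h'\|+\tau),\\
\|\bar Lh'\|_*&\le\|L_nh\|_*+C\varrho_1\|h'\|+C\tau .
\end{aligned}
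$$

By Young's inequality,

$$\ell(h)+\theta B[h,h]\ge(C^{-1}-C\varrho_1)\|h'\|^2+\Big(\frac\sigma{2\varrho_1}-C\Big)\tau^2-C\|L_nh\|_*^2 .$$

Since $\|h\|^2=\|h'\|^2+\tau^2$, this is (H2$_\theta$) for small $\varrho_1$. $\square$

**Theorem 5.2.** *Assume (A1)–(A3), (ST), and (SSC$_{1/2}$). There are $\varrho_0,\mu>0$ and $c\ge1$, with $c\varrho_0\le\frac14$, which depend only on $N,K,M,\delta,\sigma$ and have the following property. Let $0<\varrho\le\varrho_0$ and $\|w_1-\bar w\|_\infty\le\varrho$. For every $n$, let the box $U_n$ satisfy (3.6), and let $\|\eta_n\|_\infty\le\varrho/(4c)$.*

*(i) Every subproblem (QP$_n$) has a global solution. Whichever global solutions are chosen, $\|w_{n+1}-\bar w\|_\infty\le\varrho/2$, and for almost all $z\in\hat X$*

$$|w_{n+1}-\bar w|(z)\le c\,\operatorname*{ess\,sup}_{z'\in\hat X}\,e^{-\mu|z-z'|}\big(|w_n-\bar w|^2+|\eta_n|\big)(z').\tag{5.3}$$

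*(ii) $u_{n+1}=\bar u$ a.e. on $X(\sigma)$.*

*(iii) Under (SSC$_1$), the constants can be chosen so that (i) and (ii) remain true when $w_{n+1}$ is any stationary point of (QP$_n$) at which the bounds of $U_n$ are inactive a.e. on $I$. If $I=\emptyset$, this includes every stationary point.*

*Proof.* By induction, it suffices to consider one step with $\|w_n-\bar w\|_\infty\le\varrho$. Take $\varrho_0\le\min\{\varrho_1,1/M\}$.

As a function of $z$, the essential supremum in (5.3) is $\mu$-moderate and hence continuous. Evaluating it on a countable dense set shows that it dominates $|w_n-\bar w|^2+|\eta_n|$ almost everywhere. By (5.1), Lemma 5.1, and Theorem 4.3, every global solution $w$ of (R$_n$) or (R$_n^\flat$) is therefore bounded pointwise by the right-hand side of (5.3). The constants $\mu$ and $c\ge1$ obtained in this way do not depend on $\varrho_0$. Decreasing $\varrho_0$ so that $c\varrho_0\le\frac14$, we obtain

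$$\|w\|_\infty\le c\Big(\varrho^2+\frac{\varrho}{4c}\Big)\le\frac\varrho2.\tag{5.4}$$

It follows that $|\lambda-g|\le C\varrho_0$ in (4.2). On $X(\sigma)$ we have $|g|\ge\sigma/2$. For small $\varrho_0$, the function $\lambda$ is thus nonzero there and has the sign of $g$. Since $\lambda u\le0\le gu$, the control component of $w$ vanishes on $X(\sigma)$.

By Lemma 4.2, (R$_n^\flat$) has a global solution $h^\flat$. Let $\mathcal J$ and $\mathcal J^\flat$ be the objectives of the two auxiliary problems. On their common feasible set,

$$\mathcal J(h)-\mathcal J^\flat(h)=\frac12\int_{X(\sigma)}\big(\bar H_uu+H_{uu}^nu^2\big)\,dm\ge\frac12(\sigma-C\varrho_0)\int_{X(\sigma)}|u|\,dm\ge0$$

for small $\varrho_0$. The difference vanishes at $h^\flat$. Hence $h^\flat$ also solves (R$_n$).

By (5.4), (3.6), and $\varrho\le1/M$, every global solution of (R$_n$) satisfies the bounds that were removed on $I$. Since (R$_n$) is a solvable relaxation of the transformed problem (QP$_n$), the two problems have the same global solutions. This proves (i) and (ii).

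A stationary point as in (iii) has $\lambda=0$ on $I$, so it is stationary for (R$_n$). Lemma 5.1 and Theorem 4.3 with $\theta=1$ give (5.3). The remaining assertions follow as above. $\square$

**Corollary 5.3.** *For the exact method, under the assumptions of Theorem 5.2,*

$$\|w_{n+1}-\bar w\|_\infty\le c\,\|w_n-\bar w\|_\infty^2,$$

*and, almost everywhere,*

$$c\,|w_{n+1}-\bar w|(z)\le\operatorname*{ess\,sup}_{z'\in\hat X}e^{-\mu|z-z'|}\big(c\,|w_1-\bar w|(z')\big)^{2^n}\le4^{-2^n}.$$

*Proof.* The first estimate is immediate from (5.3). The second follows by induction, using $e^{-\mu|z-z'|}e^{-2\mu|z'-z''|}\le e^{-\mu|z-z''|}$. $\square$

The number of steps needed for a prescribed accuracy is thus bounded independently of $T$ and $\Omega$. The starting error may have size $\varrho_0$ on the whole cylinder. If it is supported in a subset, all later errors decay exponentially with the distance from that subset.

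*Remark 5.4.* By the state equation, (4.1), and (5.1), the functions $(\partial_t+A)(y_{n+1}-\bar y)$ and $(-\partial_t+A)(p_{n+1}-\bar p)$ also satisfy (5.3), with a larger constant. For a single problem, we therefore obtain quadratic convergence in the graph norms of [19]. Under the hypothesis of [19], part (ii) and the strict convexity in [19, Lemma 6.2] make the iterates unique. With Remarks 3.1(a) and 3.2, this recovers the convergence result of that paper.

## 6. Quadratic growth

We now compare (SSC$_{1/2}$) with a condition on the objective itself.

**(QG)** There are $\delta,\varepsilon\in(0,1]$ such that

$$J(\bar y+y,\bar u+u)\ge J(\bar y,\bar u)+\delta\|h\|_0^2$$

for all $h=(y,u)\in\mathcal H$ with $\|h\|_\infty\le\varepsilon$ for which $(\bar y+y,\bar u+u)$ is feasible for (P).

Its linearized form involves $\mathcal J_0(h)=\bar\ell(h)+\frac12\bar B[h,h]$.

**(QG$'$)** There are $\delta,\varepsilon\in(0,1]$ such that $\mathcal J_0(h)\ge\delta\|h\|_0^2$ for all $h\in\mathcal H$ with $\bar Lh=0$, $\bar u+u\in U_{ad}$, and $\|h\|_\infty\le\varepsilon$.

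In Lemmas 6.1–6.4 we assume (ST). We say that one condition implies another *uniformly* if the constants of the second can be chosen in terms of those of the first and of $N,K,M$ alone. The usual arguments by contradiction do not give uniform implications. We use Theorem 4.3 instead.

**Lemma 6.1.** *Let $B$ be a form as in section 4. Suppose that, for some $\delta>0$, $S_{uu}\ge\delta$ on $I$ and $B[k,k]\ge\delta\|k\|_0^2$ on $\mathcal H_I\cap\ker\bar L$. For bounded data $e,\gamma$, the functional $\frac12B[k,k]+\gamma(k)$ has a unique minimizer on $\{k\in\mathcal H_I:\bar Lk=e\}$, and this minimizer satisfies*

$$\|k\|_\infty\le C\|(e,\gamma_y,\gamma_u)\|_\infty.$$

*In particular, there is a linear map $P:L^\infty(X)\to\mathcal H_I$ with*

$$\bar LPe=e,\qquad\|Pe\|\le C\|e\|_{L^2(X)},\qquad\|Pe\|_\infty\le C\|e\|_\infty.\tag{6.1}$$

*Proof.* This is (LQ) with $g=0$ and $\alpha=\beta=0$ outside $I$. By (3.2), Lemmas 4.1 and 4.2 and Theorem 4.3 apply. Uniqueness follows from strict convexity on the feasible affine space.

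Let $Pe$ be the minimizer for $B[k,k]=\|k\|_0^2$ and $\gamma=0$. As a solution of minimal norm, it depends linearly on $e$. The second relation in (6.1) follows from (3.2) and (2.5). $\square$

**Lemma 6.2.** *(QG) and (QG$'$) imply each other uniformly.*

*Proof.* Put $\mathcal N(h)=d(\bar y+y,\bar u+u)-\bar d-D\bar d\cdot h$. For $\|h\|_\infty,\|h'\|_\infty\le1$ we have

$$|\mathcal N(h)-\mathcal N(h')|\le C(|h|+|h'|)\,|h-h'|,\qquad\mathcal N(0)=0.$$

The pair $(\bar y+y,\bar u+u)$ solves (2.1) exactly when $\bar Lh+\mathcal N(h)=0$. In that case

$$h^0=h+P\mathcal N(h)\tag{6.2}$$

belongs to $\ker\bar L$.

Conversely, let $h^0\in\ker\bar L$ be small in the maximum norm. By (6.1), the map $e\mapsto\mathcal N(h^0-Pe)$ is a contraction of the closed ball of radius $\|h^0\|_\infty$ in $L^\infty(X)$. Its fixed point gives an element $h=h^0-Pe$ satisfying $\bar Lh+\mathcal N(h)=0$ and (6.2).

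In both directions the required smallness depends only on $N,K,M$. The maximum norms of $h$ and $h^0$ are then comparable, and (6.1) and (2.5) give

$$\|h-h^0\|\le C\|h\|_\infty\|h\|,\qquad\|h\|\le2\|h^0\|\le C\|h^0\|_0.\tag{6.3}$$

The two controls agree outside $I$, so $\bar\ell(h)=\bar\ell(h^0)$. Once both are bounded by $1/M$, one is an admissible variation of $\bar u$ if and only if the other is.

Testing the state equation with $\bar p$ and using (3.1), we get

$$
\begin{aligned}
J(\bar y+y,\bar u+u)-J(\bar y,\bar u)={}&\int_X\big(H(\bar y+y,\bar p,\bar u+u)-\bar H-\bar H_yy\big)\,dm\\
&+\int_{\Omega_T}\big(\varphi(\bar y+y)-\bar\varphi-\bar\varphi_yy\big)\,dm .
\end{aligned}
$$

By (A3), this differs from $\mathcal J_0(h)$ by at most $C\|h\|_\infty\|h\|^2$. Together with (6.3), we obtain

$$\big|J(\bar y+y,\bar u+u)-J(\bar y,\bar u)-\mathcal J_0(h^0)\big|+\big|\,\|h\|_0^2-\|h^0\|_0^2\,\big|\le C\|h\|_\infty\|h^0\|_0^2.$$

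Each growth condition therefore implies the other, with $\delta/2$ and a smaller radius. $\square$

The next step needs an assumption on the control bounds.

**(A4)** At almost every point of $X$, either $u_a=u_b$ or $u_b-u_a\ge1/K$.

**Lemma 6.3.** *Under (A4), (QG$'$) implies (SSC$_{1/2}$) uniformly.*

*Proof.* We may assume $\varepsilon\le\min\{1/K,1/M\}$. Let $v=\pm\varepsilon/2$. We claim that

$$\bar H_uv+\tfrac12\bar H_{uu}v^2\ge\delta v^2\quad\text{a.e. on }\{u_a\le\bar u+v\le u_b\}.\tag{6.4}$$

Otherwise the inequality fails by a fixed positive amount on a set of positive measure. Choose subsets $E_i$ of this set with $0<m(E_i)\to0$, and let $h_i\in\ker\bar L$ have the control $u_i=v\mathbf 1_{E_i}$. By (2.6), $\|y_i\|_{L^2(\hat X)}=o(m(E_i)^{1/2})$. Lemma 2.1, with $p=0$ and $\zeta=|u_i|$, gives $\|y_i\|_\infty\to0$. Thus (QG$'$) applies to $h_i$ for large $i$. Dividing it by $m(E_i)$ and letting $i\to\infty$ gives a contradiction.

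By (A4), one of the two signs is admissible wherever $u_a<u_b$. At these points (6.4) yields $\bar H_{uu}\ge2\delta-4|\bar H_u|/\varepsilon$. This proves (3.3) for $\sigma\le\delta\varepsilon/4$. It also shows that $\bar H_{uu}\ge2\delta$ on $I$.

Let $k\in\mathcal H_I\cap\ker\bar L$ have a bounded control. Its state is bounded by Lemma 2.1, so (QG$'$) applies to a small multiple of $k$. Since $\bar\ell(k)=0$, we get $\bar B[k,k]\ge2\delta\|k\|_0^2$. By density this holds on all of $\mathcal H_I\cap\ker\bar L$. Hence the form

$$B'[h,h]=\bar B[h,h]-\delta\|h\|_0^2$$

satisfies the hypotheses of Lemma 6.1.

Now let $h\in\ker\bar L$ satisfy (3.5), and put $h^1=(0,\mathbf 1_{X\setminus I}u)$. Minimize $\frac12B'[h^1+k,h^1+k]$ over all $k\in\mathcal H_I$ with $\bar Lk=-\bar Lh^1$. The data $e=-\bar d_u\mathbf 1_{X\setminus I}u$ and $\gamma=B'[h^1,\cdot\,]$ are bounded by $C\sigma$. By Lemma 6.1, the minimizing element $h^*=h^1+k$ satisfies $\|h^*\|_\infty\le C\sigma$.

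Decrease $\sigma$ so that $C\sigma\le\varepsilon$. Then $h^*$ is admissible in (QG$'$). The element $h-h^1$ competes in the minimization, and $\bar\ell(h)=\bar\ell(h^*)$. Therefore

$$\mathcal J_0(h)-\tfrac\delta2\|h\|_0^2=\bar\ell(h)+\tfrac12B'[h,h]\ge\mathcal J_0(h^*)-\tfrac\delta2\|h^*\|_0^2\ge0.$$

This is (3.4) for $\theta=\frac12$, with the constant $\delta/2$. $\square$

For the converse, a small part of the conclusion of Theorem 5.2 is enough.

**(RS)** There are $c\ge1$ and $\varrho,r>0$ with the following property. For $w_1=\bar w$, $U_1=U^\varrho$, and every residual $\eta$ with $\eta_d=0$ and $\|\eta\|_\infty\le r$, at least one global solution of (QP$_1$) satisfies $\|(y-\bar y,u-\bar u)\|_\infty\le c\|\eta\|_\infty$.

**Lemma 6.4.** *(RS) implies (QG$'$) with $\delta=1/(4c)$ and $\varepsilon=\min\{1,\varrho,2cr\}$.*

*Proof.* We use the descent step of d.c. programming [16]. For $w_1=\bar w$ and $\eta_d=0$, the subproblem is to minimize $\mathcal J_0(h)+\eta(h)$ over all $h\in\ker\bar L$ with $\bar u+u\in U^\varrho$. Here $\eta(h)$ is defined like $\gamma(h)$.

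Let $h^0$ be admissible in (QG$'$). Given a feasible $h^i=(y^i,u^i)$ with $\|h^i\|_\infty\le\varepsilon$, choose $(\eta_y,\eta_u)=-2\delta(\mathbf 1_Qy^i,u^i)$. This residual has norm at most $2\delta\|h^i\|_\infty\le r$. By (RS), there is a global solution $h^{i+1}$ with $\|h^{i+1}\|_\infty\le\frac12\|h^i\|_\infty$. If $(\cdot,\cdot)_0$ denotes the inner product of $\|\cdot\|_0$, then

$$
\begin{aligned}
\mathcal J_0(h^{i+1})-\delta\|h^{i+1}\|_0^2&\le\mathcal J_0(h^{i+1})-2\delta(h^i,h^{i+1})_0+\delta\|h^i\|_0^2\\
&\le\mathcal J_0(h^i)-\delta\|h^i\|_0^2,
\end{aligned}
$$

where the second inequality uses the optimality of $h^{i+1}$. These values are nonincreasing, and they tend to zero because $\|h^i\|_\infty\to0$. Hence $\mathcal J_0(h^0)-\delta\|h^0\|_0^2\ge0$. $\square$

Together with Theorem 5.2, the lemmas give our main result.

**Theorem 6.5.** *Assume (A1)–(A4) and (ST). Then the following statements are equivalent.*

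*(a) The quadratic growth condition (QG) holds.*

*(b) The second order condition (SSC$_{1/2}$) holds.*

*(c) There are $\varrho_0,\mu>0$ and $c\ge1$ for which part (i) of Theorem 5.2 holds. That is, the localized SQP method with small residuals is well defined, and all its sequences of global solutions satisfy (5.3).*

*(d) The stability condition (RS) holds.*

*The constants in each statement can be chosen to depend only on the constants in any one of the others and on $N,K,M$. In particular, they have no further dependence on $T$ or $\Omega$.*

*Proof.* Lemmas 6.2 and 6.3 show that (a) implies (b), and Theorem 5.2 shows that (b) implies (c). Taking $w_1=\bar w$, $\varrho=\varrho_0$, and $r=\varrho_0/(4c)$ in (c) gives (d). Finally, (d) implies (a) by Lemmas 6.4 and 6.2. $\square$

We close with two examples. In both, $\mathcal A$ is the identity, $y_0=0$, $\varphi=0$, and $d=f=u_a=u_b=0$ on $\Sigma$. On $Q$ we take $u_a=0$ and $u_b=1$. The reference solution is $\bar w=0$, and $\bar H_u=0$.

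*Example 6.6 (quadratic growth is strictly weaker than the earlier hypotheses).* Let $T\ge2$, and on $Q$ put

$$d=y+y^3-u,\qquad f=\tfrac1{20}u^2+\mathbf 1_{\{t>1\}}\,y\,u.$$

Feasible states are nonnegative and satisfy $\|y\|_{L^2(Q)}\le\|u\|_{L^2(Q)}$. Hence (QG) holds with $\delta=1/40$ and $\varepsilon=1$. Condition (ST) holds with $I=\emptyset$ and $M=1$. Theorem 6.5 gives one set of convergence constants for all $T\ge2$ and all domains $R\Omega_0$, $R\ge1$.

On the other hand, strict complementarity fails on all of $Q$, and $X(\sigma)$ is empty for every $\sigma>0$. Let $h\in\ker\bar L$ have the distributed control $-1$ for $t<1$, $\frac12$ for $1<t<2$, and $0$ afterwards. Then

$$\tfrac12\bar B[h,h]=|\Omega|\Big(\tfrac1{16}-\tfrac12(1-e^{-1})^2+\tfrac14e^{-1}\Big)<0 .$$

Thus the subspace coercivity assumed in [19], and derived from the hypotheses in [4], fails even for a single member of this family.

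*Example 6.7 (uniform stabilizability cannot be omitted).* On $Q$ put

$$d=-y+y^2-u,\qquad f=\tfrac12(y^2+u^2).$$

Conditions (A1)–(A4), (QG), and (SSC$_1$) hold with constants independent of $T$. Start from the constant triplet $w_1=(\varrho,0,0)$ with $0<\varrho\le\frac14$. The state equation of (QP$_1$) is

$$y_t-\Delta y=(1-2\varrho)y+\varrho^2+u.$$

Since $u\ge0$, every feasible state satisfies $y(T)\ge2\varrho^2(e^{T/2}-1)$. Hence no constant $c$ in (5.3) can serve for all $T$. If the lower bound on $Q$ is changed to $u_a=-1$, then Remark 3.1(b) applies with $I=Q$, and the convergence is uniform although the equation is unstable.
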